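\documentclass[reprint,nofootinbib,amsmath,amssymb,pre,letterpaper]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\True}{\texttt{True}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\defn}[1]{\medskip\noindent\textbf{Definition} (\textit{#1}).}

\begin{document}

\title{An Accounting Proof for Decentralized Common Knowledge Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the dispute sequence theorem of Williams and Peterson: honest play is the unique subgame perfect equilibrium, provided that forks return the truth, winning bonds earn strictly between $0\%$ and $50\%$, and some reporter is always free of false stake. The proof uses two inequalities and one deviation in place of backward induction. It allows mixed strategies and any finite set of outcomes. We model a dispute round as a race among two or more reporters, with random tie-breaking; an appendix adapts the proof to simultaneous moves. The same accounting yields their results on the simple oracle, under their economic soundness condition, and their bound on the cost of bribing disputers.
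\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

A smart contract cannot observe the world, so it must be told what happened by people who may profit from misleading it. Williams and Peterson~\cite{WP}, building on the design of Augur~\cite{Augur}, proposed three oracles for facts that all participants already know. The first, $\A_0$, puts every query to a token vote, called a \emph{fork}, after which untruthful tokens lose their right to future fees. The second, $\A_1$, forks only if a bonded answer is challenged. The third, $\A_2$, allows a sequence of challenges with doubling bonds before it forks.

Their analysis culminates in Theorem~6 of~\cite{WP}. Suppose that forks are truthful, that the return $a$ on a winning bond satisfies $0<a<\frac12$, and that some token holder is commonly known to have backed no false outcome. Then the dispute sequence has a unique subgame perfect equilibrium, in which the truth is proposed, true outcomes are left alone, and false outcomes are corrected.

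Their proof is a backward induction. Its base case and induction step each split in two, giving four decision trees that track a reporter's earlier stakes and her beliefs about the others. The oracles $\A_0$ and $\A_1$ are handled with further trees. We know of no later proof. Recent work on stake-backed settlement~\cite{Liu}, for example, analyzes the vote and leaves the incentives to propose and challenge outside its model.

\subsection{Our Approach}

We add up the reporters' payouts. By playing honestly, each reporter can secure a certain amount regardless of the others. If the truth wins, these amounts already use up everything there is to gain, and any false bond makes the total smaller. An equilibrium in which the truth wins therefore contains no false bond. Moreover the truth does win, since a reporter with no false stake would rather dispute at the last moment than let a false outcome stand. This argument applies directly to every round, with no need to solve the later rounds first.

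Theorem~\ref{th:main} below is the main result and covers Theorems~5 and~6 of~\cite{WP} together. Theorem~\ref{th:fork} covers their Theorems~1--4, and Theorem~\ref{th:coop} treats coalitions. We use the definitions of~\cite{WP} but none of its results.

Several ingredients are borrowed. The principle that individual guarantees which exhaust the surplus determine equilibrium payouts and defeat collusion comes from mechanism design; see Cs\'oka, Liu, Rodivilov and Teytelboym~\cite{CLRT} and the earlier papers~\cite{Csoka,Safronov}. The inequality $2a<1$ and the reporter with no false stake come from~\cite{WP}, and the comparison between the cost and benefit of corrupting a fork comes from~\cite{Augur,WP}. That one honest party can force the right answer is familiar from fraud proofs~\cite{NT}. What we add is the way to apply the principle to dispute sequences, where the guarantees exhaust the surplus only on plays won by the truth.

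\section{Definitions}

\defn{Outcomes}
A query has a finite set of possible outcomes. One of them, \True, is commonly known by the players to be correct, and the rest are \emph{false}. The outcome that the oracle returns \emph{wins}.

\defn{Players}
The \emph{reporters} $1,\dots,n$ own a pool $T$ of tokens, with reporter $j$ owning a fraction $r_j>0$. A separate player, the \emph{querier}, pays a fee $\phi\ge0$, of which $j$ receives $r_j\phi$.

\defn{Fork}
In a fork, each reporter puts her tokens behind an outcome or abstains, and an outcome with the most tokens wins. Tokens not put behind \True{} are \emph{untruthful}. A false outcome can win only if at least $|T|/2$ tokens are untruthful.

\section{Assumptions}

As in~\cite{WP}, players are risk neutral and face no budget limits, transactions cannot be censored, and binding agreements are excluded until Section~\ref{sec:coop}. Players may randomize.

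In~\cite{WP} a dispute round accepts at most one dispute, which must arrive before a deadline. No rule is given for choosing among several willing disputers, but one is needed to define the game. We accept the earliest dispute and break ties uniformly at random. Other choices are treated in Section~\ref{sec:variations}.

\section{The Simple Oracle, $\A_0$}

The oracle $\A_0$ holds a fork. The querier then removes from the pool either the untruthful tokens ($PunishFalse$) or the truthful ones ($PunishTrue$). Removal lowers the price of a token from $p$ to $p'$, costing its owner $\Delta=p-p'$.

If \True{} wins, the querier's payout is $b-\phi$, where $b>0$. Otherwise it is $-I-\phi$, and the reporters receive non-negative outside benefits totalling at most $I$. In \emph{honest play}, all reporters report \True{} and the querier always chooses $PunishFalse$.

\defn{Economic soundness}
The economic soundness condition is $0\le I<\frac12\Delta|T|$.

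\section{Analysis of $\A_0$}

\subsection{Introduction}

The following lemma serves for all three oracles.

\begin{lemma}\label{lem:account}
Suppose honest play gives each reporter $j$ an expected payout of at least $v_j$, whatever the other reporters do. Consider a strategy profile whose expected payouts $u_j$ satisfy $\sum_j u_j\le\sum_j v_j-w$, where $w\ge0$.
\begin{itemize}
\item[(i)] If the profile is a Nash equilibrium, then $w=0$ and $u_j=v_j$ for all $j$.
\item[(ii)] If the reporters outside a set $S$ are honest, then $\sum_{j\in S}u_j\le\sum_{j\in S}v_j-w$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\sum_j(u_j-v_j)\le-w$. In (i) every term is non-negative, since $j$ could switch to honest play. In (ii) the terms with $j\notin S$ are non-negative.
\end{proof}

\subsection{Incentive Compatibility and Individual Rationality}

\begin{theorem}\label{th:fork}
Assume economic soundness.
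\begin{itemize}
\item[(a)] $PunishFalse$ is always a best response, and honest play is a subgame perfect equilibrium of $\A_0$ in which \True{} wins.
\item[(b)] If $I$ is shared pro rata among untruthful tokens, as in Theorem~2 of~\cite{WP}, then against $PunishFalse$ reporting \True{} is strictly dominant.
\item[(c)] If $b>\phi$, then honest play is individually rational: all payouts are non-negative.
\end{itemize}
\end{theorem}

\begin{proof}
The querier's move does not affect her payout, so fix $PunishFalse$. Reporting \True{} guarantees $v_j=r_j\phi$. With $L$ untruthful tokens, the reporters receive at most $\phi-w$ in total, where $w=\Delta L$ if \True{} wins and $w=\Delta L-I$ otherwise. In the latter case $L\ge|T|/2$, so $w>0$ whenever $L>0$. Lemma~\ref{lem:account}(ii) with $S=\{j\}$ gives (a). For (b), each untruthful token loses $\Delta$ and earns at most $2I/|T|<\Delta$. For (c), the payouts are $r_j\phi$ and $b-\phi$.
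\end{proof}

Honest play remains an equilibrium when this game is repeated. Honest opponents ignore the past, so no deviation can raise the payout of any stage.

\section{Oracles with Dispute Rounds, $\A_1$ and $\A_2$}

\subsection{Motivation}

Every fork changes the pool in a way that later users must check by hand. The remaining two oracles hold the fork in reserve. They are instances of a single game.

\subsection{Construction}

\defn{Dispute game}
The querier posts a bond of $d>0$ tokens on an outcome. The outcome carrying the most recent bond is called \emph{tentative}. In round $k=1,\dots,m$, each reporter privately chooses either to pass or to \emph{offer} a bond of size $2^kd$, naming a time in $[0,1)$ and an outcome other than the tentative one. If all pass, the game ends and the tentative outcome wins. Otherwise the earliest offer is \emph{posted}, with ties broken uniformly at random, and the other offers lapse. A bond posted in round $m$ triggers a fork.

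A reporter's payout is $a$ times her stake on the winning outcome, minus her stake on all other outcomes. The querier recovers her bond if it is never disputed and forfeits it if its outcome loses. She may also care which outcome wins. We omit the fee, which is constant.
\medskip

These are the payouts analyzed in~\cite{WP}. The oracle $\A_1$ has $m=1$ and $a=\frac12$. The oracle $\A_2$ has any $m$ and $0<a<\frac12$, the suggested value being $\frac25$.

\defn{Position}
A position is the list of posted bonds, with their owners and outcomes, at the start of a round. A bond is called true or false according to its outcome, and a position according to its tentative outcome. A reporter's strategy assigns a probability distribution over actions to each of the finitely many positions. A profile is \emph{subgame perfect} if it is a Nash equilibrium from the start of the game and from every position.

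\defn{Honest play}
The querier opens with \True. Each reporter passes at true positions and offers \True{} at time $0$ at false positions.

\defn{Clean reporter}
A reporter is clean at a position if she owns no false bond there.
\medskip

The common knowledge hypothesis of~\cite{WP} is that every position has a clean reporter. This is automatic when $n\ge m$. It also holds if some reporter is known never to back a false outcome. To include that reading, the game may forbid any set of false offers; no argument below needs one to be available.

\section{Analysis of $\A_1$ and $\A_2$}

\subsection{Introduction}

Assume that forks return \True. Fix a position $x$, and let $s$ be the size of the bond required there. The \emph{bounty} at $x$ is $\beta=as$ if $x$ is false and $\beta=0$ if $x$ is true.

Define the \emph{gain} $g_j$ of reporter $j$ from $x$ as her final payout minus what the bonds she already owns at $x$ would pay if \True{} won. Subtracting this constant does not change her incentives. Put $c=1$ if $m=1$, and $c=1-2a$ otherwise.

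\begin{lemma}\label{lem:two}
If $j$ is honest from $x$ on, then whatever the others do, \True{} wins and
\begin{equation}\label{eq:guarantee}
\E\, g_j\ge\beta/n.
\end{equation}
On any play from $x$ that \True{} wins,
\begin{equation}\label{eq:budget}
\sum_j g_j\le\beta-cF,
\end{equation}
where $F$ is the total size of the newly posted false bonds.
\end{lemma}

\begin{proof}
An honest reporter never passes on a false outcome, and forks return \True, so \True{} wins. All her new bonds therefore make a profit, and if $x$ is false she collects the bounty with probability at least $1/n$. This gives (\ref{eq:guarantee}).

For (\ref{eq:budget}), the new false bonds lose $F$, and a true bond posted at $x$ earns $\beta$. Any later true bond directly follows a new false bond of half its size, so the later true bonds earn at most $2aF$ in total. If $m=1$ there are none.
\end{proof}

\subsection{Unique Equilibrium}

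\begin{theorem}\label{th:main}
Consider the dispute game with $n\ge2$ reporters, in which forks return \True{} and every position has a clean reporter. Suppose that $0<a<\frac12$, or that $m=1$ and $a>0$. Then honest play is the unique subgame perfect equilibrium. In particular:
\begin{itemize}
\item the querier opens with \True;
\item no reporter disputes \True{} in any round;
\item in every round, a false tentative outcome is disputed in favor of \True.
\end{itemize}
\end{theorem}

\begin{proof}
Note that $c>0$. By Lemma~\ref{lem:two}, whenever \True{} wins almost surely from a position, Lemma~\ref{lem:account} applies to the gains from it, with $v_j=\beta/n$ and $w=c\,\E F$.

\textbf{Existence.} If all reporters other than $j$ are honest, then \True{} wins. By Lemma~\ref{lem:account}(ii), $j$ expects at most $\beta/n$, which honesty secures. Against honest reporters, \True{} wins after any opening and a false opening forfeits $d$. So \True{} is the querier's only best opening.

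\textbf{Uniqueness.} Fix a subgame perfect equilibrium. It remains to show that the reporters are honest in it.

\emph{Step 1: the truth wins.} Suppose that at some false position all reporters pass with probability $z>0$. On that event a clean reporter $j$ gains at most $0$. Posting a true bond gives her an expected gain of at least $as$, because her equilibrium gain from the next position, if there is one, is non-negative by (\ref{eq:guarantee}).

Let her offer \True{} at time $1-\varepsilon$ whenever she would have passed there. On the event that all would have passed, this adds at least $zas$ to her expectation. Otherwise it changes the play only if the earliest rival offer falls in $[1-\varepsilon,1)$. These intervals shrink to the empty set, so the probability of that tends to $0$ with $\varepsilon$. As payouts are bounded, the deviation is profitable for small $\varepsilon$, a contradiction. Hence \True{} wins almost surely from every position.

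\emph{Step 2: no false bond is posted.} Lemma~\ref{lem:account}(i) now shows that, from every position, $F=0$ almost surely and each reporter expects exactly $\beta/n$.

\emph{Step 3: everyone is honest.} At a true position any offer would lead to a false bond, so all pass. At a false position every reporter offers at time $0$ almost surely. Otherwise a rival, by playing honestly, would collect the bounty with probability greater than $1/n$ and expect more than $\beta/n$. Each of these offers is posted with probability $1/n$, so each names \True.
\end{proof}

No bond is lost on the equilibrium path. The payouts are thus those of Theorem~\ref{th:fork}(c), and both oracles are individually rational when $b>\phi$.

With a single reporter there is no race, and the theorem holds up to the time of her offer, which is then irrelevant. Steps~1 and~2 are unchanged and force her choices. Honesty is optimal because she gains at most $\beta$ if \True{} wins and, being clean, at most $0$ otherwise.

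\subsection{Variations and Weaknesses}\label{sec:variations}

The theorem does not depend on treating a round as an interval of time.

\begin{theorem}\label{th:simul}
Theorem~\ref{th:main} also holds if each round is one simultaneous move, that is, if all offers must be made at time $0$.
\end{theorem}

\begin{proof}
See appendix.
\end{proof}

For pure strategies the proof is the same. For mixed strategies in this variant, Step~1 looks at a latest counterexample, so a trace of backward induction does remain there.

The clean reporter appears only in Step~1. This makes it easy to dispense with her for many values of $a$, including $\frac25$.

\begin{theorem}\label{th:noclean}
If in addition $a\ge\frac15$, Theorems~\ref{th:main} and~\ref{th:simul} hold without the hypothesis of a clean reporter.
\end{theorem}

\begin{proof}
See appendix.
\end{proof}

Literal uniqueness does depend on the tie-breaking rule. Suppose ties in the dispute game follow some other random or fixed priority order, and replace $1/n$ by the probability that $j$ is ranked first. Existence and Steps~1 and~2 go through and give the three behaviors listed in Theorem~\ref{th:main}, but a reporter who can never win the race is indifferent about entering it.

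Two limitations are inherited from~\cite{WP}. The querier in $\A_0$ is indifferent about whom to punish. Also, the dispute game takes truthful forks as a hypothesis and gives reporters no outside interest in the result.

\section{Incentive Compatibility in the Cooperative Model}\label{sec:coop}

We now let a coalition coordinate its moves and share its payouts.

\begin{theorem}\label{th:coop}
Assume economic soundness in (a), and the hypotheses of Theorem~\ref{th:main} in (b) and (c).
\begin{itemize}
\item[(a)] In $\A_0$, no coalition raises its total payout by deviating from honest play, and making a false outcome win lowers that total. The coalition may include the querier.
\item[(b)] In the dispute game, no proper subset of the reporters raises its expected total payout by deviating from honest play.
\item[(c)] Suppose that letting a false tentative outcome stand gives the reporters a total gain of at most $I$ tokens, counting bribes, outside benefits and rescued stake. If $I<2adn$, then under any division some reporter gets less than she would by breaking ranks alone.
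\end{itemize}
\end{theorem}

\begin{proof}
(a) For a coalition without the querier, apply Lemma~\ref{lem:account}(ii) as in Theorem~\ref{th:fork}. For one that includes her, removing tokens is never a benefit, and a false outcome brings its reporters at most $I$ while costing her $I+b$.

(b) An honest outsider makes \True{} win, so Lemma~\ref{lem:account}(ii) applies as in Theorem~\ref{th:main}.

(c) A lone disputer in round $k$ is sure to post her bond, and by continuing honestly she gains at least $a2^kd\ge2ad$. Some reporter's share is at most $I/n<2ad$.
\end{proof}

Applying (a) to the coalition of all players shows that honest play in $\A_0$ is Pareto efficient.

\section{Conclusion}

Under the hypotheses of Williams and Peterson, their three oracles work for the same reason. Each reporter can secure her honest payout by herself, while lying reduces the reporters' total. In a fork the reduction comes from economic soundness. In a dispute sequence, where some reporter always prefers a late dispute to a false result, it comes from the fact that a false bond loses more than its correction earns.

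\appendix

\section{Calculations}

\noindent\textbf{Theorem~\ref{th:simul}.} \textit{Theorem~\ref{th:main} also holds if all offers must be made at time $0$.}

\begin{proof}
Only Step~1 used a later offer. With pure strategies $z=1$, so there is no rival offer and the deviation can be made at time $0$.

In general, take a false position $x$ with $z>0$ in the latest possible round. From all later positions \True{} wins almost surely, so play there is honest by Steps~2 and~3. A true bond at $x$ thus gains $as$ for its owner and $0$ for the others, while a false bond gains its owner at most $-cs$. The chance that an offer is posted is positive and does not depend on the outcome it names, so nobody makes a false offer at $x$.

Now let a clean reporter offer \True{} whenever she would have passed at $x$. If all the others pass, her gain rises to $as$. Otherwise it was $0$ and cannot fall. Since $z>0$, the deviation is profitable, a contradiction.
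\end{proof}

\noindent\textbf{Theorem~\ref{th:noclean}.} \textit{If in addition $a\ge\frac15$, Theorems~\ref{th:main} and~\ref{th:simul} hold without the hypothesis of a clean reporter.}

\begin{proof}
Both versions of Step~1 need only a reporter who gains less than $as$ when the false tentative outcome $\omega$ stands. The bonds already posted have sizes $s/2,s/4,\dots,d$, and the largest is on $\omega$. Since $n\ge2$, some reporter does not own that bond.

Consecutive bonds name different outcomes. So no bond of size $s/4$ is on $\omega$, and at most one from each pair $\{s/8,s/16\}$, $\{s/32,s/64\},\dots$ is. Her stake $W$ on $\omega$ therefore satisfies
\[
W<\frac s8+\frac s{32}+\cdots=\frac s6 .
\]
If $\omega$ stands, she gains at most $(1+a)W<(1+a)s/6\le as$, where the last inequality is equivalent to $a\ge\frac15$.
\end{proof}

\end{document}
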